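# How much data does it take to beat chance? A dichotomy for AI-by-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** AI-by-Learning is the problem of using observed situation–behaviour pairs to build a program that behaves appropriately more often than chance. It is known to be NP-hard, but the proof uses instances for which a small data set suffices. We ask how much data the problem needs when computation is free. Suppose that situations have $n$ bits and that some program of length $K$ beats chance by a constant $\gamma$. We prove that there is a threshold $\gamma^*$, given by a finite-dimensional optimisation problem, which separates two regimes. Above it, $O(K)$ samples suffice to beat chance by a constant. Below it, $\Theta(2^n/n)$ samples are necessary and sufficient. The lower bound needs no complexity assumption and holds for outputs of any size. It already applies to two-bit behaviours, with chance at 50% and a small circuit scoring almost 100%. If people choose uniformly among the appropriate behaviours, out of $q$ possible ones, the threshold is $1-(3+o(1))(4q)^{-1/3}$.

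**Keywords:** artificial intelligence, sample complexity, weak learning, learning from demonstrations, cognitive science

## Introduction

Van Rooij et al. (2024) imagine an engineer, Dr. Ingenia, who has unbiased and error-free samples of human behaviour. Each situation $s$ has a set $B_s$ of appropriate behaviours. The engineer wants a program of length at most $K$ that lands in $B_s$ slightly more often than a random guess does. Building on Hirahara (2022), their Ingenia Theorem shows that no polynomial-time method achieves this unless NP ⊆ BPP.

Their Box 1 goes further and suggests that the *data* required are astronomical too, using $2^n$ as a proxy. This does not follow from the reduction. The reduction uses two behaviours, so an observed behaviour identifies $B_s$. The usual Occam argument (Blumer et al., 1987) then estimates the performance of all candidate programs to within $\epsilon$ from $O(K/\epsilon^2)$ samples.

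The problem itself is more general. When several behaviours are appropriate, a program that disagrees with an observation may still be right. So we ask: **if Dr. Ingenia had unlimited time and memory, how many observations would it take to beat chance?**

Learning theory offers partial answers. Few samples suffice if the map $s\mapsto B_s$ belongs to a small known class (Joshi et al., 2025), and Hanneke et al. (2026) characterise the learnable classes of such maps. Dr. Ingenia is only promised a small *good program*, which is much weaker. It is also known that single positive labels can mislead (Menon et al., 2019), and that they can make it impossible to match the best hypothesis in a class (Cohen et al., 2024; Hanneke et al., 2026, Theorem F, adapting Pour et al., 2026).

These last results are the closest to ours. They hold at every sample size, whereas in Dr. Ingenia's finite world situations recur and each $B_s$ is eventually revealed. An argument that relies on situations not recurring stops at the birthday bound of $2^{n/2}$ samples. We determine when the far weaker goal of beating chance is obstructed, and how many samples it takes to overcome the obstruction (Table 1). To our knowledge neither was known.

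**Table 1.** *Samples needed to beat chance by a constant, if a program of length $K$ beats it by $\gamma$.*

| Setting | Samples | Source |
|---|---|---|
| One appropriate behaviour per situation | $O(K)$ | Occam argument |
| Several, with $\gamma>\gamma^*$ | $O(K)$ | Theorem 3 |
| Several, with $\gamma<\gamma^*$ | $\Theta(2^n/n)$ | Theorems 2 and 4 |

### Overview

In **ACT 1** we define the threshold, state the dichotomy and establish the lower bound. In **ACT 2** we give the two learning methods and locate the threshold for people who choose uniformly. The main text sketches the arguments, and the Appendix gives complete proofs.

## ACT 1: What data can hide

### Formalising the data question

Let $B$ be a fixed set of $q\ge2$ behaviours; in the original problem $q=2^m$. A *profile* is a probability distribution $P$ on $B$ whose support is a proper subset of $B$. A *repertoire* $\mathcal R$ is a finite nonempty set of profiles, known to the learner.

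An *instance* consists of a distribution $\mu$ on $\{0,1\}^n$ and a profile $P_s\in\mathcal R$ for each situation $s$. Both are unknown to the learner. A sample is a pair $(s,b)$ with $s\sim\mu$ and $b\sim P_s$, and $B_s$ is the support of $P_s$. The *advantage* over chance of $A:\{0,1\}^n\to B$ is

$$\operatorname{adv}(A)=\mathbb E_{s\sim\mu}\,f(P_s,A(s)),\qquad f(P,x)=\mathbf 1[x\in\operatorname{supp}P]-\frac{|\operatorname{supp}P|}{q}.$$

Note that $|f|\le1$ and $\sum_x f(P,x)=0$.

Programs are binary strings denoting total functions. As in the original problem, the language can express circuits, and we assume that it does so with polynomial overhead.

> **AI-by-Learning (with margin $\gamma$)**
>
> *Given:* An integer $K$, independent samples from an instance, and the promise that some program of length at most $K$ has advantage at least $\gamma$.
>
> *Task:* With probability at least $\delta$, output an algorithm of any size with advantage at least $\epsilon$.

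For constant $\gamma\ge\epsilon$, this version promises more and demands less than the original. Our lower bounds therefore apply to the original as well.

The difficulty is governed by an object that involves neither $n$ nor $K$.

> **Definition.** Consider a random pair $(a,P)\in B\times\mathcal R$, and draw $b$ from $P$. The law of $(a,P)$ is a *blind spot* if
>
> **(B1)** $b$ is independent of $a$, and
>
> **(B2)** $\mathbb E f(P,x)=0$ for every fixed $x\in B$.
>
> Its *value* is $\mathbb E f(P,a)$. The threshold $\gamma^*(\mathcal R)$ is the largest value of a blind spot, or $0$ if there is none.

Think of $a$ as the answer of a good program. By (B1), an observation carries no trace of that answer. By (B2), nothing is gained by ignoring it and always giving the same response. The maximum exists by compactness. It is nonnegative because $a$ can be replaced by a constant.

**Example (pairs).** Let $q\ge3$. Choose distinct $a,a'\in B$ uniformly, and let $P$ give probability $1/q$ to $a$ and the rest to $a'$. Given $a$, the behaviour $b$ is uniform, so (B1) holds. Symmetry gives (B2). Yet $a$ is always appropriate, and chance level is always $2/q$. For this repertoire, then, $\gamma^*=1-2/q$, the largest advantage that any algorithm can have. Hanneke et al. (2026) use a similar device with three labels.

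### Dichotomy Theorem

Let $K_0(n)$ be a polynomial large enough to describe the circuits of Theorem 2 below. Constants in asymptotic notation may depend on $\mathcal R$ and $\gamma$.

**Theorem 1 (Dichotomy).** *Fix $\mathcal R$ and $\gamma>0$, and let $K_0(n)\le K\le2^{n/3}$.*

1. *If $\gamma>\gamma^*(\mathcal R)$, then $O(K)$ samples suffice for some constants $\epsilon,\delta>0$.*
2. *If $\gamma<\gamma^*(\mathcal R)$, then $\Theta(2^n/n)$ samples are necessary and sufficient for any fixed $\epsilon\in(0,\gamma/2]$ and $\delta\in(0,1)$. Even non-negligible $\epsilon$ and $\delta$ require $2^n/n^{O(1)}$ samples.*

The upper bounds are Theorems 3 and 4. The lower bounds come from the following statement, in which a learner is any randomised map from samples to functions.

**Theorem 2.** *Take a blind spot of value $\gamma_0\ge0$, and let $\lambda$ be the least positive probability of a value of $a$. Let $N=2^\ell$ with $1\le\ell\le n$, let $T\ge N^{3/4}$, and put*

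$$\Delta=\frac{10^4}{\lambda^2}\cdot\frac{\ell\,T}{N}.$$

*For every learner that uses $T$ samples, there is an instance such that*

* *a circuit with $O(\ell^2)$ gates has advantage at least $\gamma_0-\Delta$, and*
* *the learner's output has advantage greater than $\Delta$ with probability at most $30q/\sqrt N$.*

*The instance uses at most $N$ situations, whose probabilities are multiples of $N^{-3}$.*

*Proof (sketch).* A pairwise independent hash function plays the role of $a$. By (B1), a single observation of a situation says nothing about the hash. Repeated observations would give it away, and with $T\ge N^{3/4}$ there are many of them.

We therefore add *masking* situations, whose total probability is only $O(\Delta)$. Their frequencies are chosen to cancel the evidence from pairs, triples and so on, up to order $2\ell$. What remains is too faint to detect. By (B2), the learner then gains essentially nothing outside the masking situations and those it has already seen. ∎

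Cancelling evidence by matching moments is a technique from support-size estimation, where the scale $N/\log N$ also appears (Raskhodnikova et al., 2009; Valiant & Valiant, 2011; Wu & Yang, 2019). Here it turns any example that is invisible in one observation into one that is invisible in the entire data set.

### Implications

First, the Ingenia Theorem becomes unconditional as soon as behaviours have two bits. This remains true if behaviour must be generated by a tractable computation.

**Corollary.** *For every fixed $m\ge2$, no learner solves AI-by-Learning with polynomially many samples and non-negligible $\epsilon,\delta$. This holds even for distributions sampled by polynomial-size circuits, with $|B_s|=2$ throughout, on which a program of length $K_0(n)$ is appropriate with probability $1-o(1)$.*

*Proof.* Suppose that for $K=K_0(n)$ the learner uses at most $n^c$ samples and has $\epsilon,\delta\ge n^{-c}$, where $c\ge1$. Apply Theorem 2 to the pairs example with $\ell=\lceil8c\log_2n\rceil$ and $T=\lceil N^{3/4}\rceil$. Both $\Delta$ and $30q/\sqrt N$ are $o(n^{-c})$. The instance is a polynomial-size table with dyadic probabilities, so a polynomial-size circuit samples it. ∎

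Second, the sheer number of situations does not explain the lower bound. With one appropriate behaviour per situation, equally large and irregular instances need only $O(K)$ samples.

> **Box 1 — The numbers for $n=900$**
>
> Van Rooij et al. illustrate their argument with 900-bit situations. Take the pairs example with $q=4$, so that chance is exactly 50% and $\lambda=1/4$. Give any learner $10^{250}$ samples and unlimited computation.
>
> Theorem 2 supplies an instance on which a circuit of quadratic size errs with probability below $10^{-12}$. The learner's accuracy exceeds $\tfrac12+10^{-12}$ with probability below $10^{-133}$.

These are worst-case statements. As Guerzhoy (2024) stresses for the Ingenia Theorem, such statements do not show that the actual distribution of human behaviour is hard. Also, our hard instances have generators larger than the data set, although the good program is small.

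## ACT 2: What data can reveal

### Above the threshold

Blind spots are the only obstacle to learning from few samples.

**Theorem 3.** *If $\gamma>\gamma^*(\mathcal R)$, there is a constant $\alpha>0$ such that $O(K)$ samples suffice to reach advantage $\alpha$ with probability at least $\alpha/2$. The output consists of a constant number of programs of length at most $K$ and a table of constant size.*

*Proof (sketch).* Divide the situations into a constant number of cells, so that no short program further predicts the observed behaviour within them. The good program then nearly satisfies (B1) in a typical cell. Its advantage exceeds $\gamma^*$, so (B2) must fail. The minimax theorem gives a response for each cell that exploits this failure using only the observed frequencies. ∎

The partition is the standard one from weak regularity and multicalibration (Frieze & Kannan, 1999; Hébert-Johnson et al., 2018). Deciding cell by cell follows Gopalan et al. (2022). The additional difficulty here is that the payoff of an answer is not a function of the observed behaviour.

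### Below the threshold

The lower bound is tight, including the factor $1/n$.

**Theorem 4.** *For every fixed $\gamma>0$ and all $K\le2^{n/3}$, $O(2^n/n)$ samples suffice to find, with probability $1-o(1)$, a program of length at most $K$ with advantage at least $\gamma/2$.*

*Proof (sketch).* We extrapolate from the number of times each pair $(s,b)$ was seen to whether $b\in B_s$, in the spirit of Orlitsky et al. (2016). The individual estimates are very noisy, but their averages score all short programs accurately. ∎

Experiments help far more than additional observation. Suppose that a sampled situation can be presented again. Since $\mathcal R$ is finite, a constant number of repetitions reveals $B_s$ with probability at least $1-\gamma/16$. The Occam argument then needs only $O(K)$ observations. So below the threshold, the ability to repeat a trial reduces the cost from $\Theta(2^n/n)$ to $O(K)$.

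### Locating the threshold

In the pairs example, the good program picks the less popular of two behaviours. One might hope that blind spots are harmless when people have no preferences among appropriate behaviours. Let $\mathcal U_q$ consist of the uniform distributions on the nonempty proper subsets of $B$.

**Theorem 5.** *We have $\gamma^*(\mathcal U_2)=0$ and $\gamma^*(\mathcal U_q)>0$ for all $q\ge3$. For every integer $t$ with $3\le t\le\sqrt q$,*

$$\gamma^*(\mathcal U_q)\ge1-\frac1t-\frac{t^2}{q}.$$

*The best choice of $t$ is asymptotically optimal: as $q\to\infty$,*

$$\gamma^*(\mathcal U_q)=1-\frac{3+o(1)}{\sqrt[3]{4q}}.$$

*Proof (sketch).* The good answer is usually appropriate, but only as one of many options. Each of $t-1$ rivals is rarely appropriate, but is then the only option. We tune the probabilities so that all $t$ are observed equally often. A Cauchy–Schwarz argument shows that no blind spot does asymptotically better. ∎

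For 16-bit behaviours, $t=32$ gives $\gamma^*\ge61/64$. Even a promise that some short program beats chance by 95 percentage points then leaves the problem in the exponential regime.

## Conclusion

For each fixed repertoire, and every margin other than the threshold itself, beating chance takes either $O(K)$ or $\Theta(2^n/n)$ samples. We make no claim at $\gamma=\gamma^*$, and our upper bounds do not address running time.

The figure of $2^n$ samples suggested by van Rooij et al. is thus correct in the worst case up to a polynomial factor. Its cause is separate from NP-hardness. An observation shows one thing a person would do, while the program is judged against everything a person might do.

## APPENDIX

Besides the probability inequalities of Markov and Chebyshev, we use four standard facts.

**Hoeffding's inequality.** If independent variables $X_i$ lie in intervals of lengths $l_i$, then $\Pr[|\sum_i(X_i-\mathbb EX_i)|\ge t]\le2\exp(-2t^2/\sum_i l_i^2)$.

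**Markov's polynomial inequality.** If $R$ has degree at most $d$, then $\max_{[0,\theta]}|R'|\le(2d^2/\theta)\max_{[0,\theta]}|R|$.

**Minimax.** Let $\Psi(J,r)$ be continuous on a product of two simplices, convex in $J$ and linear in $r$. Then $\min_J\max_r\Psi=\max_r\min_J\Psi$.

**Poisson sampling.** Let $W_s\ge0$ have sum $Z>0$, and let $\mu(s)=W_s/Z$. Take an independent $\mathrm{Poi}(W_sP_s(y))$ number of copies of each pair $(s,y)$, and shuffle them. The total number is $\mathrm{Poi}(Z)$. Given that number, the pairs are independent samples from the instance.

### Proof of Theorem 2

The masking frequencies come from the following lemma.

**Lemma 1.** *Let $0<\eta<\theta$ and $\kappa=2\eta d^2/\theta\le1/2$. There is a finitely supported signed measure $\tau$ on $[\eta,\theta]$, with $\int d|\tau|\le1$ and $\int u\,d|\tau|(u)\le2\kappa\eta$, such that*

$$p(\eta)+\int p\,d\tau=\eta\,p'(0)$$

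*for every polynomial $p$ of degree at most $d$ with $p(0)=0$.*

*Proof.* Let $R$ have degree less than $d$. For $u\in[0,\eta]$, Markov's polynomial inequality gives $|R(u)-R(\eta)|\le\kappa\max_{[0,\theta]}|R|$. It follows that $\max_{[0,\theta]}|R|\le2\max_{[\eta,\theta]}|R|$, and hence

$$|R(0)-R(\eta)|\le2\kappa\max_{[\eta,\theta]}|R|.$$

By separation in finite dimensions, the functional $R\mapsto R(0)-R(\eta)$ lies in the compact convex hull of the functionals $R\mapsto\pm2\kappa R(u)$, $u\in[\eta,\theta]$. So it is integration against a finitely supported signed measure $\sigma$ with $\int d|\sigma|\le2\kappa$. Put $d\tau=(\eta/u)\,d\sigma$, and apply this to $R(u)=p(u)/u$. ∎

**Parameters.** If $\Delta\ge1$ or $30q\ge\sqrt N$, the claim about the learner is vacuous. A single situation with a profile and an answer satisfying $f(P,x)\ge\gamma_0$ then proves the theorem. Otherwise put

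$$\eta=\frac{8T}{\lambda N},\qquad d=2\ell,\qquad\theta=\frac d{12},\qquad\kappa=48\eta\ell.$$

Then $8\kappa/\lambda\le0.31\Delta$ and $\eta\le0.001\Delta$, so Lemma 1 applies. Write $\tau=\tau_+-\tau_-$ for the positive and negative parts.

**The hidden circuit.** Identify $N$ of the situations with $\mathbb F_2^\ell$. Choose a uniform $\ell\times\ell$ matrix $M$ and a uniform vector $v$. Split $\{0,\dots,N-1\}$ into intervals indexed by $x\in B$, with lengths $N\Pr[a=x]$ rounded up or down. Let $h(s)$ be the index of the interval containing $Ms+v$.

The function $h$ has a circuit with $O(\ell^2)$ gates. Its values are pairwise independent, and the law of each is within $L^1$ distance $q/N$ of the law of $a$.

**The random instance.** Given $h$, treat the situations independently. Draw $P_s$ from the marginal law of $P$ in the blind spot. Then toss a coin with heads probability

$$\frac{\lambda\,\Pr[P=P_s\mid a=h(s)]}{\Pr[P=P_s]},$$

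which is at most 1 by the definition of $\lambda$. For every profile $P_0$ we then have

$$\Pr[P_s=P_0\text{ and heads}\mid h]=\lambda\Pr[P=P_0\mid a=h(s)].\tag{1}$$

Give $s$ a type and a weight $W_s$ as follows.

* After heads, $s$ is *ordinary* with weight $\eta$ with probability $1/2$. For each $u$, it is *masking* with weight $u$ with probability $\tau_+(\{u\})/2$.
* After tails, $s$ is *masking* with weight $u$ with probability $\tau_-(\{u\})/2$.
* In all remaining cases its weight is 0.

Put $Z=\sum_sW_s$ and $\mu(s)=W_s/Z$, with $\mu$ arbitrary if $Z=0$. Generate data by Poisson sampling, and let $C_s\in\mathbb N^B$ be the vector of counts at $s$. Let $A$ be the learner's output on the first $T$ pairs, or a fixed function if there are fewer. Thus $A$ depends only on the counts and on independent randomness.

**Step 1: The counts hide $h$.** Work in $L^1(\mathbb N^B)$ with convolution as the product. Its unit $I$ is the point mass at zero. Let $I_y$ be the point mass at the $y$th unit vector, and put $G_P=\sum_yP(y)I_y-I$, which has norm 2. Given weight $u$ and profile $P$, the count vector has law $\exp(uG_P)$.

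Given $P$, the law of the counts after heads minus their law after tails is therefore

$$H_P=\frac12\Big(\exp(\eta G_P)-I+\int\big(\exp(uG_P)-I\big)\,d\tau(u)\Big).$$

For $u\le\theta$, the terms of degree above $d$ in the exponential series have total norm at most

$$\sum_{j>d}\frac{(d/6)^j}{j!}\le\sum_{j>d}(e/6)^j\le2^{-d}=N^{-2}.$$

Applying Lemma 1 to the remaining terms gives $\|H_P-\eta G_P/2\|_1\le N^{-2}$.

Let $Q_x$ be the law of $C_s$ given $h(s)=x$. By (1), $Q_x$ equals $\lambda\,\mathbb E[H_P\mid a=x]$ plus a term that does not depend on $x$. By (B1), $\mathbb E[G_P\mid a=x]$ does not depend on $x$ either. Hence, for all possible values $x,x'$ of $a$,

$$\|Q_x-Q_{x'}\|_1\le2N^{-2}.\tag{2}$$

**Step 2: Unseen ordinary situations give little advantage.** Put

$$Y_s=\mathbf 1[s\text{ ordinary and }C_s=0]\,f(P_s,A(s)).$$

Fix $s\ne s'$, and let $A^\circ$ be the output obtained after setting $C_s$ and $C_{s'}$ to zero. Replacing $A$ by $A^\circ$ does not change the product $Y_sY_{s'}$. Given $h$, the function $A^\circ$ is independent of all the variables at $s$ and $s'$. So (1) gives

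$$\mathbb E[Y_sY_{s'}]=\mathbb E\big[\phi(h(s),A^\circ(s))\,\phi(h(s'),A^\circ(s'))\big],$$

where $\phi(x,y)=\tfrac\lambda2e^{-\eta}\,\mathbb E[f(P,y)\mid a=x]$ and $|\phi|\le1$.

On the right, replace the counts at all other situations by independent draws from one fixed $Q_{x_0}$. By (2), this changes the expectation by at most $2/N$, and it makes $A^\circ$ independent of $h$. Next replace $h(s),h(s')$ by independent copies of $a$, at a cost of at most $2q/N$. The expectation is now zero, because (B2) says that $\mathbb E\phi(a,y)=0$ for every $y$. Therefore

$$\mathbb E\Big(\sum_sY_s\Big)^2\le N+(2+2q)N\le4qN.\tag{3}$$

**Step 3: The hidden circuit does well on ordinary situations.** Put

$$Y_s^*=\mathbf 1[s\text{ ordinary}]\,\big(f(P_s,h(s))-\gamma_0\big).$$

These variables are pairwise independent and bounded by 2 in absolute value. By (1), their mean would be zero if $h(s)$ had exactly the law of $a$. Hence $|\mathbb EY_s^*|\le q/N$, and

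$$\mathbb E\Big(\sum_sY_s^*\Big)^2\le4N+q^2\le4qN.\tag{4}$$

**Step 4: Collecting the estimates.** We use Chebyshev's inequality for three events.

* Given $h$, each situation is ordinary independently with probability $\lambda/2$. So $Z\ge\eta\lambda N/4=2T$, except with probability $8/(\lambda N)$.
* Given $h$, the total masking weight has mean at most $N\kappa\eta$ and variance at most $\theta N\kappa\eta$. So it is at most $2N\kappa\eta$, except with probability $\theta/(N\kappa\eta)\le1/(N\eta^2)\le N^{-1/2}$.
* Given an instance with $Z\ge2T$, the number of sampled pairs lies in $[Z/2,2Z]$, except with probability $4/Z\le2/T$.

By (3) and (4), both $|\sum_sY_s|$ and $|\sum_sY_s^*|$ are at most $N^{3/4}$, except with probability $8q/\sqrt N$. Also $\Delta<1$ implies $1/\lambda\le\sqrt N$. All these events therefore hold together, except with probability at most $14q/\sqrt N<1/2$.

Suppose that they hold. The masking situations have $\mu$-mass at most $8\kappa/\lambda$. At most $2Z$ ordinary situations are seen, and they have mass at most $2\eta$. Since $\eta N^{3/4}/Z\le\eta/2$, we get

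$$\operatorname{adv}(A)\le\frac{8\kappa}\lambda+2\eta+\frac\eta2\le0.4\Delta,\qquad\operatorname{adv}(h)\ge\gamma_0-\frac{16\kappa}\lambda-\frac\eta2\ge\gamma_0-0.7\Delta.$$

Whenever fewer than $T$ pairs were generated, run the learner on $T$ fresh samples instead. This changes nothing on the event above, and it gives the output exactly its correct law conditional on $h$ and the instance. By averaging, there are a fixed $h$ and a fixed instance with $\operatorname{adv}(h)\ge\gamma_0-0.7\Delta$ on which the learner exceeds $0.4\Delta$ with probability at most $28q/\sqrt N$.

Finally, round $\mu$ to a distribution with probabilities that are multiples of $N^{-3}$. Every advantage changes by at most $N^{-2}\le0.1\Delta$. The law of the $T\le N$ samples changes by at most $1/N$. This proves the theorem. ∎

### Proof of Theorem 3

For a law $J$ of $(a,P)$ and a distribution $p$ on $B$, draw $b$ from $P$ and put

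$$D(J,p)=\sum_{x,y}\big|\Pr[a=x,b=y]-\Pr[a=x]\,p(y)\big|.$$

**Lemma 2.** *Let $\gamma'>\gamma^*(\mathcal R)$. There are a constant $\Lambda>0$ and, for every $p$, a distribution $r_p$ on $B$ such that all $J$ satisfy*

$$\mathbb E_Jf(P,a)\le\gamma'+\Lambda\Big(\sum_xr_p(x)\,\mathbb E_Jf(P,x)+D(J,p)\Big).$$

*Proof.* Put $\Phi(J,p)=\max_x\mathbb E_Jf(P,x)+D(J,p)$. Since $\sum_xf(P,x)=0$, this continuous function is nonnegative, and it vanishes only if $J$ is a blind spot. On the compact set of pairs $(J,p)$ with $\mathbb E_Jf(P,a)\ge\gamma'$, it is therefore at least some positive constant $1/\Lambda$. (If that set is empty, take $\Lambda=1$.) As $f\le1$ and $\gamma'>0$, it follows that

$$\mathbb E_Jf(P,a)\le\gamma'+\Lambda\Phi(J,p)\quad\text{for all }J,p.$$

Now fix $p$ and consider

$$\Psi(J,r)=\gamma'+\Lambda\Big(\sum_xr(x)\,\mathbb E_Jf(P,x)+D(J,p)\Big)-\mathbb E_Jf(P,a).$$

It is convex in $J$ and linear in $r$, and we have just shown that $\min_J\max_r\Psi\ge0$. The minimax theorem supplies $r_p$. ∎

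**The learner.** Take $\gamma'=(\gamma+\gamma^*)/2$ and $\alpha=(\gamma-\gamma')/(5\Lambda)$. Maintain a list of programs of length at most $K$, initially empty. The *cell* $\Gamma(s)$ of a situation is the tuple of their outputs. Let $p_j$ be the empirical distribution of $b$ in cell $j$, chosen arbitrarily if the cell contains no sample. For a program $A$, put

$$\widehat D(A)=\sum_{j,x,y}\Big|\widehat\Pr[\Gamma=j,A=x,b=y]-\widehat\Pr[\Gamma=j,A=x]\,p_j(y)\Big|,$$

where hats denote empirical quantities. While some program of length at most $K$ has $\widehat D(A)>\alpha$, append it to the list. At the end, draw a behaviour $x_j\sim r_{p_j}$ for each cell and output $s\mapsto x_{\Gamma(s)}$.

**Termination.** The quantity $\widehat{\mathbb E}\|p_{\Gamma(s)}\|_2^2$ lies in $[0,1]$. Let $p^{\rm old}$ and $p^{\rm new}$ be the distributions attached to a situation's cell before and after appending $A$. By orthogonality of conditional expectations, the quantity increases by

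$$\widehat{\mathbb E}\|p^{\rm new}-p^{\rm old}\|_2^2\ \ge\ \frac1q\big(\widehat{\mathbb E}\|p^{\rm new}-p^{\rm old}\|_1\big)^2=\frac{\widehat D(A)^2}q>\frac{\alpha^2}q.$$

So the list never has more than $k=\lceil q/\alpha^2\rceil$ members.

**Correctness.** There are $2^{O(K)}$ lists of at most $k+1$ programs. For each list, its outputs together with $b$ take at most $q^{k+2}$ values. By Hoeffding's inequality and a union bound, $O(K)$ samples make all these empirical laws accurate to within $\alpha$ in $L^1$, with probability at least $1/2$.

Assume this event, and let $A^*$ be the promised program. At termination $\widehat D(A^*)\le\alpha$. The same sum with true probabilities, keeping the $p_j$, is therefore at most $3\alpha$.

Apply Lemma 2 in each cell $j$ of positive probability, with $p=p_j$ and with $J$ the conditional law of $(A^*(s),P_s)$. Averaging over the cells gives

$$\gamma\le\gamma'+\Lambda\big(\mathbb E\operatorname{adv}(\text{output})+3\alpha\big),$$

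where the expectation is over the choice of the $x_j$. The expected advantage is thus at least $2\alpha$. Advantages are at most 1, so the advantage is at least $\alpha$ with probability at least $\alpha$. ∎

### Proof of Theorem 4

Let $\beta$ be the least positive probability in any profile of $\mathcal R$. Put

$$N=2^n,\qquad d=\frac{\ln N}{20},\qquad T=\Big\lceil\frac{1024N}{\beta\gamma^2d}\Big\rceil,\qquad g(k)=\frac{(-d)^k\,k!}{(2k+1)!}.$$

Then $g(0)=1$ and $|g(k)|\le d^k/k!\le N^{1/20}$. For $C\sim\mathrm{Poi}(u)$ with $u>0$, summing the series gives

$$\mathbb Eg(C)=e^{-u}\frac{\sin\sqrt{du}}{\sqrt{du}},\qquad\mathbb E|g(C)|\le e^{-u+\sqrt{du}}.\tag{5}$$

**The learner.** Draw $\mathrm{Poi}(T)$ samples, and let $C_{s,y}$ count the occurrences of $(s,y)$. Put

$$\hat f(s,x)=\frac1q\sum_yg(C_{s,y})-g(C_{s,x}).$$

Draw $T$ further samples. Output the program $A$ of length at most $K$ with the highest average of $\hat f(s,A(s))$ over their situations. Giving up if the first sample size exceeds $2T$ adds only $o(1)$ to the failure probability, so $3T=O(2^n/n)$ samples are enough.

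**Correctness.** Observe that

$$f(P_s,x)=\frac1q\sum_y\mathbf 1[y\notin B_s]-\mathbf 1[x\notin B_s].$$

If $y\notin B_s$, then $g(C_{s,y})=1$ exactly. Otherwise $C_{s,y}$ is Poisson with mean at least $\beta T\mu(s)$. Call $s$ *heavy* if $\mu(s)\ge N^{-1/2}$, and *light* otherwise.

We split the difference between a program's score and its advantage into four parts. With probability $1-o(1)$, each is at most $\gamma/16$ in absolute value for all programs simultaneously.

1. *Heavy situations.* For large $n$ we have $u_0=\beta T/\sqrt N\ge4d$. By (5), the expectation of $\sum_{s\text{ heavy}}\mu(s)\max_x|\hat f(s,x)-f(P_s,x)|$ is at most $2qe^{-u_0/2}=o(1)$. Markov's inequality applies.

2. *Bias on light situations.* By (5) and Cauchy–Schwarz, this is at most
$$\sum_{s:\,\mu(s)>0}\frac{2\mu(s)}{\sqrt{d\beta T\mu(s)}}\le2\sqrt{\frac N{d\beta T}}\le\frac\gamma{16}.$$

3. *Fluctuation on light situations.* The terms $\mu(s)\hat f(s,A(s))$ are independent. Their ranges have squared lengths summing to at most $16N^{1/10}N^{-1/2}$. Hoeffding's inequality bounds the failure probability by $2\exp(-\Omega(N^{2/5}))$ per program. There are fewer than $2^{K+1}$ programs, and $K\le N^{1/3}$.

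4. *The second sample.* Conditional on the first sample, Hoeffding's inequality bounds the failure probability by $2\exp(-\Omega(TN^{-1/10}))$ per program. The same union bound applies.

All scores are thus accurate to within $\gamma/4$, and the highest-scoring program has advantage at least $\gamma/2$. ∎

### Proof of Theorem 1

The upper bounds are Theorems 3 and 4. For the lower bounds, let $\gamma<\gamma^*$, and let a learner succeed with $T$ samples and non-negligible $\epsilon,\delta$. Apply Theorem 2 with an optimal blind spot, $\ell=n$, and sample size $\max(T,\lceil N^{3/4}\rceil)$.

If $\Delta<\min(\epsilon,\gamma^*-\gamma)$, the resulting instance satisfies the promise. The learner succeeds on it with probability at most $30q2^{-n/2}$, which is less than $\delta$ for large $n$. Hence $\Delta\ge\min(\epsilon,\gamma^*-\gamma)$. Since $nN^{-1/4}$ is negligible, this gives

$$T=\Omega\big(\min(\epsilon,\gamma^*-\gamma)\,2^n/n\big).\qquad∎$$

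### Proof of Theorem 5

Identify a profile in $\mathcal U_q$ with its support $F$. Condition (B2) says that $\Pr[x\in F]$ is the same number $c$ for all $x$, in which case $\mathbb E|F|=cq$. Writing $\zeta=\Pr[a\notin F]$, the value of a blind spot is $1-\zeta-c$.

**Positivity.** For $q=2$, the behaviour $b$ determines $F$. So (B1) makes $F$ independent of $a$, and the value is 0.

For $q\ge3$, choose distinct $a,x$ uniformly. Let $F=\{x\}$ with probability $1/q$, and $F=B\setminus\{x\}$ otherwise. Given $a$ and $x$, the behaviour $b$ is uniform, and (B2) holds by symmetry. The value is $(q-2)/q^2>0$.

**A blind spot of large value.** Fix $H\subset B$ of size $t$, and choose $a$ uniformly from $H$. For a real parameter $j\in[q/t,2q/t]$, let $S\in\{\lfloor j\rfloor,\lceil j\rceil\}$ be an independent random integer with mean $j$. Define $\zeta$ by

$$\frac\zeta{1-\zeta}=(t-1)\,\mathbb E[1/S].\tag{6}$$

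The right side is continuous in $j$, and it is at most $(t-1)/(q/t-1)\le t^2/q\le1$.

With probability $\zeta$, let $F$ be a uniform singleton from $H\setminus\{a\}$. Otherwise, let $F$ consist of $a$ and a uniform subset of $B\setminus H$ of size $S-1$. This is possible because $S-1\le2q/t\le q-t$.

Given $a$, equation (6) makes all members of $H$ equally likely to be observed. The members of $B\setminus H$ are equally likely by symmetry, and neither probability depends on $a$. So (B1) holds.

Each member of $H$ lies in $F$ with probability $1/t$. Condition (B2) therefore amounts to

$$(1-\zeta)(j-1)=q/t-1.$$

The left side is too small at $j=q/t$. It is too large at $j=2q/t$, since $\zeta\le1/2$. By continuity some $j$ gives equality. The resulting value is $1-\zeta-1/t\ge1-t^2/q-1/t$. Choosing $t\sim(q/2)^{1/3}$ yields

$$1-\gamma^*\le(3+o(1))(4q)^{-1/3}.\tag{7}$$

**No blind spot does better.** Take any blind spot. Put

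$$\pi_x=\Pr[a\in F\mid a=x],\qquad w_x=\Pr[a=x]\,\pi_x,\qquad w(F)=\sum_{x\in F}w_x,$$

with $\pi_x=0$ if $\Pr[a=x]=0$. Then $w_x\le c$ and $w(B)=\mathbb E\pi_a=1-\zeta$. By (B1),

$$\mathbb E[\pi_aw_b]=(1-\zeta)\sum_xw_x\Pr[b=x]=(1-\zeta)\,\mathbb E\big[\pi_a\mathbf 1[b=a]\big].$$

Average over $b\in F$ on both sides, and collect the terms with $a\in F$ on the right. This gives

$$\mathbb E\Big[\pi_a\mathbf 1[a\notin F]\frac{w(F)}{|F|}\Big]=\mathbb E\frac V{|F|},\qquad V=\pi_a\mathbf 1[a\in F]\big(1-\zeta-w(F)\big)\in[0,1].$$

The left side is at most $\zeta c$. By Cauchy–Schwarz,

$$(\mathbb EV)^2\le(\mathbb E\sqrt V)^2\le\mathbb E\frac V{|F|}\cdot\mathbb E|F|\le\zeta c^2q.$$

On the other hand,

$$\mathbb EV\ge(1-\zeta)\,\mathbb E\pi_a^2-\mathbb Ew(F)\ge(1-\zeta)^3-c\ge1-3(\zeta+c).$$

Put $L=\zeta+c$, so that $\zeta c^2\le4L^3/27$. Whenever $L\le1/3$, we obtain

$$(1-3L)^2\le\frac{4qL^3}{27}.$$

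For an optimal blind spot, $L=1-\gamma^*$, which tends to zero by (7). Hence $1-\gamma^*\ge(3-o(1))(4q)^{-1/3}$, matching (7). ∎
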